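# HOW FAR THE SINGULAR VALUE CONDITION CAN BE RELAXED FOR ABSOLUTE VALUE EQUATIONS ASSOCIATED WITH ONE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the absolute value equation $Ax+B|x|=b$ associated with a single second-order cone in $\mathbb R^n$, $n\ge3$. It is known to have a unique solution for every $b$ if all singular values of $T=-A^{-1}B$ are below 1. We prove a converse: unique solvability for every $b$ forces $\sigma_k(T)\le\rho(T)+\frac2\pi\ln\frac nk+13$ for all $k\ge2$. For $2\le k\le n-2$, only the additive constant can be improved. The largest singular value is an exception. Its supremum over uniquely solvable equations with $\rho(T)\le r<1$ is $(1+o(1))\max\{\frac2\pi\ln n,\frac8{1-r}\}$ as $n\to\infty$. We also show that nonsingularity of all Clarke Jacobians forces $\|T\|<3$, where 3 is optimal, and we find the exact diagonal dominance margins for $Ax-|x|=b$.

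*2020 Mathematics Subject Classification.* 90C33, 15A42, 15A60.

*Key words and phrases.* Absolute value equation, second-order cone, unique solvability, singular value.

## 1. Introduction

This paper concerns the limits of the known conditions for unique solvability of absolute value equations associated with second-order cone (SOCAVEs). The two equations in question are

$$Ax-|x|=b \tag{1.1}$$

and

$$Ax+B|x|=b, \tag{1.2}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value, recalled in Section 2, is taken with respect to the cone

$$\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}.$$

Throughout, there is a single cone and $n\ge3$. An equation is called *uniquely solvable* if it has exactly one solution for every $b$.

Comparing $x$ with $-x$ shows that unique solvability forces $A$ to be nonsingular. We therefore put $T=-A^{-1}B$, so that $T=A^{-1}$ for (1.1), and study

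$$\mathcal U_n=\{T\in\mathbb R^{n\times n}\mid F_T(x):=x-T|x|\text{ is a bijection of }\mathbb R^n\}.$$

For the componentwise absolute value, Mangasarian and Meyer [7] proved that (1.1) is uniquely solvable when $\sigma_{\min}(A)>1$. For the SOCAVE (1.2), the condition $\sigma_{\min}(A)>\|B\|$ was studied by Hu, Huang and Zhang [3] and by Miao, Hsu, Nguyen and Chen [9, Theorem 4.1]. The latter paper also gives a diagonal dominance condition with margin $\sqrt n$ and a condition based on a shifted iteration [9, Theorems 4.4 and 4.7]. All three imply $\|T\|<1$. Further conditions appear in [8], and [5] is a survey.

The closest earlier work on necessity is that of Yang and Yuan [13]. They characterized global unique solvability of the related linear complementarity problem by an eigenvector condition and sign conditions on the boundary of $\mathcal K$. We start from such conditions and ask how large the singular values of $T$ can be. We know of no earlier bound of this kind.

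In the componentwise case there is no bound. Every strictly triangular $T$ gives a uniquely solvable equation, so $n-1$ singular values can be arbitrarily large while $\rho(T)=0$. Strictly block triangular matrices likewise rule out a bound for products of cones. A single cone behaves differently. For $r\ge0$ and $2\le k\le n-2$, we prove

$$r+\frac2\pi\ln\frac nk-2\ \le\ \sup_{T\in\mathcal U_n,\ \rho(T)\le r}\sigma_k(T)\ \le\ r+\frac2\pi\ln\frac nk+13. \tag{1.3}$$

For the largest singular value, we prove

$$\sup_{T\in\mathcal U_n,\ \rho(T)\le r}\|T\|=(1+o(1))\max\Big\{\frac2\pi\ln n,\ \frac8{1-r}\Big\} \tag{1.4}$$

as $n\to\infty$, uniformly in $0\le r<1$. If $T\in\mathcal U_n$ has real spectrum, for instance if it is triangular, then $\rho(T)<1$ holds automatically.

Sections 3 and 4 prove the upper and lower bounds, respectively. Section 5 determines how far two methods used in [9] can reach. Nonsingularity of all Clarke Jacobians, or contractivity of a splitting iteration in any norm, requires $\|T\|<3$, and 3 is optimal. For (1.1) with $n\ge7$, the margin $\sqrt n$ can be lowered to $\sqrt{n-1}$ and no further.

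We end this section with notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\rho$ is the spectral radius. We write $J=\operatorname{diag}(1,-1,\dots,-1)$ and $[x]=x^\top Jx$. Thus $[x]\ge0$ exactly when $x\in\mathcal K\cup(-\mathcal K)$.

## 2. Preliminaries

Since $\mathcal K$ is self-dual, every $x$ has a unique decomposition $x=x_+-x_-$ with $x_\pm\in\mathcal K$ and $x_+^\top x_-=0$. Its absolute value is $|x|=x_++x_-$. Explicitly,

$$|x|=\big(\max\{|x_1|,\|x_2\|\},\ \operatorname{sgn}(x_1)\,\Pi_{|x_1|}(x_2)\big), \tag{2.1}$$

where $\Pi_t$ is the projection onto the ball of radius $t$ about the origin.

We use two published results. The first is Finsler's lemma for the indefinite form $[\,\cdot\,]$.

**Lemma 2.1** (see [10]). *If a real quadratic form $Q$ is nonnegative on $\{c\mid[c]=0\}$, then there is $\mu\in\mathbb R$ such that $Q(x)\ge\mu[x]$ for all $x$.*

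The second combines two theorems. By Crouzeix and Palencia [2], the numerical range is a complete $(1+\sqrt2)$-spectral set. Hence the matrix $f(X)$ below is completely polynomially bounded with that constant, and Paulsen's similarity theorem [11, Chapter 9] applies.

**Lemma 2.2.** *Let $X\in\mathbb C^{n\times n}$ and $\kappa=1+\sqrt2$. Suppose that $f$ is holomorphic near the numerical range of $X$ and $|f|\le1$ on that set. Then $f(X)=PCP^{-1}$ with $\|C\|\le1$ and $\|P\|\|P^{-1}\|\le\kappa$. In particular, $\|f(X)\|\le\kappa$.*

Next we record some elementary facts. If $F_T$ is injective, its image is open by invariance of domain. The image is also a cone containing 0, so $F_T$ is bijective. Since $F_{-T}(x)=-F_T(-x)$, we have $\mathcal U_n=-\mathcal U_n$.

The map $F_T$ equals $I-T$ on $\mathcal K$ and $I+T$ on $-\mathcal K$. Hence both matrices are nonsingular when $T\in\mathcal U_n$. Whenever they are nonsingular, put

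$$W=(I+T)^{-1}(I-T),\qquad G(x)=Wx_+-x_-.$$

Then $F_T=(I+T)G$, so $T\in\mathcal U_n$ if and only if $G$ is injective. Replacing $T$ by $-T$ replaces $W$ by $W^{-1}$.

The following lemma is essentially the necessity part of Yang and Yuan's characterization [13], combined with Lemma 2.1. We include a direct proof.

**Lemma 2.3.** *Let $T\in\mathcal U_n$.*

(a) *The matrix $W+tI$ is nonsingular for all $t\ge0$. Hence every real eigenvalue of $T$ lies in $(-1,1)$.*

(b) *No nonzero $p\in\mathcal K$ satisfies $Wp\in-\mathcal K$.*

(c) *There are real numbers $\tau>0$, $\mu\le\tau$ and $\nu\le1/\tau$ such that*

$$p^\top Wp\ge\mu[p],\qquad q^\top W^{-1}q\ge\nu[q]\qquad\text{for all }p,q. \tag{2.2}$$

*Proof.* (a) We have $G(v_+-tv_-)-G(v_--tv_+)=(W+tI)v$, and the two arguments differ by $(1+t)v$. Injectivity gives the first claim. A real eigenvalue $\lambda$ of $T$ therefore satisfies $(1-\lambda)/(1+\lambda)>0$.

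(b) Otherwise $G(p)=Wp=G(Wp)$, although $p\ne Wp$.

(c) Suppose that $c\in\mathcal K$, $[c]=0$ and $c^\top Wc<0$. The vector $z=tJc-Wc$ satisfies $[z]=-2t\,c^\top Wc+[Wc]$, so $z\in\mathcal K$ for large $t$. Then $G(c-tJc)=-z=G(-z)$. This contradicts injectivity, because $(c-tJc)_+=c\ne0$ and $(-z)_+=0$. Thus Lemma 2.1 provides $\mu$. The same argument for $-T$ provides $\nu$.

Along a nonzero solution of $p'=JWp$ we have $\frac d{dt}[p]=2p^\top Wp\ge2\mu[p]$. A solution starting in $\mathcal K$ therefore stays in $\mathcal K\cup(-\mathcal K)$. It never vanishes, so it stays in $\mathcal K$.

Hence $e^{tJW}$ preserves $\mathcal K$ for $t>0$, and by Brouwer's theorem it has an eigenvector $p\in\mathcal K\setminus\{0\}$. For small $t$, the matrix $tJW$ is the logarithmic series in $e^{tJW}-I$. Consequently $Wp=\tau Jp$ for some real $\tau$.

Part (b) gives $\tau>0$. If $[p]=0$, then $G(p-\tau Jp)=0=G(0)$, which is impossible. So $[p]>0$. Substituting this $p$ and $q=\tau Jp$ in (2.2) gives $\mu\le\tau$ and $\nu\le1/\tau$. □

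## 3. Singular values of uniquely solvable SOCAVEs

We first divide $\mathcal U_n$ into two types. They account for the two terms in (1.4).

**Proposition 3.1.** *Every $T\in\mathcal U_n$ has at least one of the following properties.*

(I) *$T=(Z+\gamma I)(I+\gamma Z)^{-1}$, where $-1<\gamma<1$ and $Z$ is a real matrix with $|v^\top Zv|\le\|v\|^2$ for all $v\in\mathbb R^n$.*

(II) *$\sigma_2(T)<1$. Moreover, if $\rho(T)<1$, then $\displaystyle\|T\|\le\frac{8n}{(n-2)(1-\rho(T))}$.*

*Proof.* If $\|T\|\le1$, then (I) holds with $\gamma=0$. Assume $s:=\|T\|>1$, and take $\tau,\mu,\nu$ from Lemma 2.3. For $x\in\mathbb R^n$, put $p=(I+T)x$ and $q=(I-T)x=Wp$. Then

$$\|x\|^2-\|Tx\|^2=p^\top q\ge\max\{\mu[p],\nu[q]\}. \tag{3.1}$$

For some $x$ the left side is negative, so $\mu\nu\ne0$. If $\mu$ and $\nu$ were both negative, this $x$ would give $[p]>0$, $[q]>0$ and $p^\top q<0$. After a change of sign we would have $p\in\mathcal K$ and $q\in-\mathcal K$, contrary to Lemma 2.3(b). Two cases remain.

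*Case 1: $\mu,\nu>0$.* By Lemma 2.3, the matrices $I+W/\tau$ and $I+\tau W^{-1}$ are nonsingular and have positive semidefinite symmetric parts. The same is then true of their inverses. For $Z=(\tau I-W)(\tau I+W)^{-1}$ we have

$$I+Z=2(I+W/\tau)^{-1},\qquad I-Z=2(I+\tau W^{-1})^{-1}.$$

Hence $|v^\top Zv|\le\|v\|^2$. Substituting $W=\tau(I-Z)(I+Z)^{-1}$ into $T=(I-W)(I+W)^{-1}$ gives (I) with $\gamma=(1-\tau)/(1+\tau)$.

*Case 2: $\mu\nu<0$.* Replacing $T$ by $-T$ if necessary, assume $\mu=-a<0<\nu$. On the hyperplane of those $x$ for which $p_1=0$, inequality (3.1) gives $\|x\|^2-\|Tx\|^2\ge a\|p\|^2$. Thus $\sigma_2(T)<1$.

For every $x$, (3.1) also gives

$$\Big(\frac1a+\frac1\nu\Big)\big(\|Tx\|^2-\|x\|^2\big)\le[p]-[q]=4x^\top JTx.$$

At a unit vector with $\|Tx\|=s$, this yields $s^2-1\le4as$. Hence $s\le1+4a$.

Now let $r=\rho(T)<1$. Taking traces in (2.2), we obtain

$$a(n-2)=-a\operatorname{tr}J\le\operatorname{tr}W\le n\rho(W)\le n\,\frac{1+r}{1-r}.$$

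Therefore $s\le\frac n{n-2}\cdot\frac{5+3r}{1-r}$, and (II) follows. □

Type (I) calls for a bound on a matrix in terms of its symmetric part and its spectrum. For the norm, logarithmic bounds of this sort are due to Kahan [4], with the constant refined by Schönhage [12]. We need a version for every singular value. It is a matrix analogue of Zygmund's exponential integrability theorem for conjugate functions [14, Chapter VII], and it serves here only as a tool. See [6] for recent sharp inequalities in this area.

**Lemma 3.2.** *Let $Z\in\mathbb R^{n\times n}$ satisfy $|v^\top Zv|\le\|v\|^2$ for all $v\in\mathbb R^n$. Let $\eta$ be the maximum of $|\operatorname{Im}z|$ over its eigenvalues $z$. Then*

$$\sigma_k(Z)\le\eta+\frac2\pi\ln\frac nk+11\qquad(1\le k\le n).$$

*Proof.* Write $X=iZ=S+iH$, where $H=(Z+Z^\top)/2$ and $S=i(Z-Z^\top)/2$ are Hermitian. Since $\|H\|\le1$, the numerical range of $X$ lies in the strip $\Sigma=\{|\operatorname{Im}z|\le1\}$. The eigenvalues of $X$ have real part at most $\eta$.

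Put $s=\sigma_k(S)$, so that $\sigma_k(Z)\le s+1$. We may assume $s>0$. The spectrum of $S$ is symmetric about 0, so $S$ has at least $k/2$ orthonormal eigenvectors with eigenvalues at least $s$.

Define

$$y=s-7,\qquad\zeta(z)=e^{-\pi(z-y)/2},\qquad g=\frac1{1+\zeta}.$$

On $\Sigma$ we have $\operatorname{Re}\zeta\ge0$. Hence $g$ is holomorphic near $\Sigma$, and on $\Sigma$

$$|2g-1|\le1,\qquad|g|\le|\zeta|^{-1},\qquad|1-g|\le|\zeta|,\qquad|g'|\le\tfrac\pi2|\zeta|.$$

We estimate $\|g(X)\|_F$ from above and below.

By Lemma 2.2 applied to $2g-1$, we have $g(X)=PYP^{-1}$ with $Y=(I+C)/2$, $\|C\|\le1$ and $\|P\|\|P^{-1}\|\le\kappa$. Since $Y^*Y\preceq(Y+Y^*)/2$,

$$\|g(X)\|_F^2\le\kappa^2\operatorname{Re}\operatorname{tr}Y=\kappa^2\operatorname{Re}\operatorname{tr}g(X)\le\kappa^2n\,e^{\pi(\eta-y)/2}. \tag{3.2}$$

Next, let $Sv=\lambda v$ with $\|v\|=1$ and $\lambda\ge s$. Put $h(z)=(g(z)-g(\lambda))/(z-\lambda)$, and let $z\in\Sigma$. If $|z-\lambda|\ge5$, then $|h(z)|\le1/5$, because $g(\Sigma)$ has diameter at most 1. Otherwise the segment from $\lambda$ to $z$ has real part at least $y+2$, and $|h(z)|\le\frac\pi2e^{-\pi}<1/5$.

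Lemma 2.2 now gives $\|h(X)\|\le\kappa/5$. From $g(X)v=g(\lambda)v+i\,h(X)Hv$ we get

$$\|g(X)v\|\ge1-e^{-7\pi/2}-\kappa/5>1/2.$$

Summing squares over the eigenvectors gives $\|g(X)\|_F^2\ge k/8$. Together with (3.2), this yields

$$s\le7+\eta+\frac2\pi\ln\frac nk+\frac2\pi\ln(8\kappa^2).$$

The last term is less than 3, which completes the proof. □

**Theorem 3.3.** *Let $n\ge3$ and $T\in\mathcal U_n$.*

(a) *For $2\le k\le n$,*

$$\sigma_k(T)\le\rho(T)+\frac2\pi\ln\frac nk+13. \tag{3.3}$$

(b) *If $\rho(T)<1$, which holds whenever $T$ has real spectrum, then*

$$\|T\|\le\max\Big\{\frac2\pi\ln n+14,\ \frac{8n}{(n-2)(1-\rho(T))}\Big\}.$$

*Proof.* The assertion about real spectrum is Lemma 2.3(a). Both bounds are immediate for type (II). It therefore suffices to prove (3.3) for type (I) and all $k\ge1$.

Put $f(z)=(z+\gamma)/(1+\gamma z)$ and $\varphi(t)=t/\sqrt{1+\gamma^2t^2}$. The function $\varphi$ is increasing and 1-Lipschitz. For $z=h+it$ with $h,t$ real and $|h|\le1$,

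$$f(z)-\frac{it}{1+i\gamma t}=\frac{h+\gamma+i\gamma^2t}{(1+\gamma z)(1+i\gamma t)}.$$

Since $|h+\gamma|\le1+\gamma h$, the numerator has modulus at most $|1+\gamma z|$. Consequently

$$\big|\,|f(h+it)|-\varphi(|t|)\,\big|\le1. \tag{3.4}$$

The eigenvalues of $Z$ have real part in $[-1,1]$, and $T=f(Z)$. Thus (3.4) gives $\varphi(\eta)\le\rho(T)+1$, with $\eta$ as in Lemma 3.2.

Choose a subspace $E$ of dimension $n-k+1$ on which $\|Zv\|\le\sigma_k(Z)\|v\|$. For a unit vector $v\in E$, write $Zv=hv+tv'$, where $v'$ is a unit vector orthogonal to $v$, $|h|\le1$ and $0\le t\le\sigma_k(Z)$. The vector $x=(I+\gamma Z)v$ satisfies $Tx=(Z+\gamma I)v$. Hence

$$\frac{\|Tx\|}{\|x\|}=|f(h+it)|\le\varphi(\sigma_k(Z))+1.$$

The subspace $(I+\gamma Z)E$ also has dimension $n-k+1$. The min–max principle and Lemma 3.2 give

$$\sigma_k(T)\le\varphi(\sigma_k(Z))+1\le\varphi(\eta)+\frac2\pi\ln\frac nk+12,$$

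and (3.3) follows. □

**Remark 3.4.** Theorem 4.5 of [9] asserts that (1.1) is uniquely solvable if $A=\alpha I+M$, $M\mathcal K\subseteq\mathcal K$ and $\alpha>1+\rho(M)$. Theorem 3.3 shows that this fails for every $n\ge3$. Put

$$c_1=\tfrac1{\sqrt2}(1,1,0,\dots,0)^\top,\qquad c_2=\tfrac1{\sqrt2}(1,-1,0,\dots,0)^\top. \tag{3.5}$$

For $t>0$, the matrix $M=tc_1c_2^\top$ preserves $\mathcal K$ and has $M^2=0$. For any $\alpha>1$, the matrix $A^{-1}=\alpha^{-1}I-\alpha^{-2}M$ has spectral radius $1/\alpha$ and norm at least $t/\alpha^2$. For large $t$, it therefore lies outside $\mathcal U_n$.

## 4. Examples attaining the bounds

The first construction uses the triangular part of the matrix in Hilbert's inequality, a classical source of logarithmic growth (compare [4]). A single matrix works for all the stated $k$.

**Theorem 4.1.** *For every $n\ge3$ and $r\ge0$, there is $T\in\mathcal U_n$ with $\rho(T)=r$ and*

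$$\sigma_k(T)\ge r+\frac2\pi\ln\frac nk-2\qquad(1\le k\le n-2).$$

*For $r=0$, the matrix $T$ is strictly triangular.*

*Proof.* Let $m=\lfloor(n-1)/2\rfloor$. Define $L\in\mathbb R^{m\times m}$ by $L_{jl}=1/(j-l)$ for $j>l$, and $L_{jl}=0$ otherwise. Put

$$N=rI+\frac2\pi L,\qquad Q=N\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Thus $Q$ is the real form of the complex matrix $iN$. If $n$ is even, append a zero row and column to $Q$. Set $T=0\oplus Q\in\mathbb R^{n\times n}$. Then $\rho(T)=r$, and $T$ is strictly triangular when $r=0$.

A unit vector $\xi\in\mathbb C^m$ defines the probability measure $d\omega=|\sum_j\xi_je^{ij\theta}|^2\,d\theta/2\pi$ on $(0,2\pi)$. The Fourier series $\sum_{d\ge1}e^{id\theta}/d$, which converges in $L^2$, gives

$$\xi^*L\xi=\int\Big(-\ln|1-e^{i\theta}|+i\,\frac{\pi-\theta}2\Big)\,d\omega. \tag{4.1}$$

In particular $|\operatorname{Re}\xi^*(iN)\xi|<1$. Hence $|h^\top Qh|<\|h\|^2$ for every real $h\ne0$.

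Suppose that $F_T(x)=F_T(y)$. Then $x_1=y_1$, and (2.1) gives

$$x_2-y_2=\operatorname{sgn}(x_1)Qh,\qquad h=\Pi_{|x_1|}(x_2)-\Pi_{|x_1|}(y_2).$$

Projections are firmly nonexpansive, so $\|h\|^2\le h^\top(x_2-y_2)\le|h^\top Qh|$. Thus $h=0$ and $x=y$. This proves $T\in\mathcal U_n$.

It remains to estimate the singular values. We have $\int|1-e^{i\theta}|^2d\omega=\xi^*\Delta\xi$, where $\Delta=\operatorname{tridiag}(-1,2,-1)$ has eigenvalues $4\sin^2\frac{j\pi}{2(m+1)}$, $1\le j\le m$. On the span of the first $j$ eigenvectors, this integral is at most $(j\pi/(m+1))^2$. By (4.1) and Jensen's inequality, every unit vector in that span satisfies

$$\|N\xi\|\ge\operatorname{Re}\xi^*N\xi\ge r+\frac2\pi\ln\frac{m+1}{j\pi}.$$

The right side is therefore a lower bound for $\sigma_j(N)$.

For $k\le n-2\le2m$, we have $\sigma_k(T)=\sigma_{\lceil k/2\rceil}(N)$. The result follows from $m+1\ge n/2$, $\lceil k/2\rceil\le k$ and $\frac2\pi\ln(2\pi)<2$. □

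The second construction shows that $k=1$ must be excluded from (3.3), whatever the additive constant.

**Theorem 4.2.** *For every $n\ge3$ and $0\le r<1$, there is $T\in\mathcal U_n$ with real spectrum, $\rho(T)=r$ and*

$$\|T\|\ge\frac{(1+r)^3}{1-r}\ge\frac8{1-r}-12.$$

*Proof.* Use the orthonormal basis formed by $c_1,c_2$ from (3.5) and the last $n-2$ coordinate vectors. A vector with coordinates $(\alpha,\beta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ has $[\,\cdot\,]=2\alpha\beta-\|\zeta\|^2$.

Put $R=(1+r)/(1-r)$ and define, in this basis,

$$T=\begin{pmatrix}r&R(1+r)^2\\0&r\end{pmatrix}\oplus(-rI).$$

The claims about the spectrum and the first norm bound are clear. The second bound follows from $8-(1+r)^3\le12(1-r)$. Direct computation gives

$$W=\begin{pmatrix}R^{-1}&-2R\\0&R^{-1}\end{pmatrix}\oplus RI,\qquad W^{-1}=\begin{pmatrix}R&2R^3\\0&R\end{pmatrix}\oplus R^{-1}I.$$

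Suppose that $G(x)=G(y)$ with $x\ne y$. Then $p=x_+-y_+$ and $q=x_--y_-$ satisfy $q=Wp$, and both are nonzero. Moreover,

$$p^\top q=-x_+^\top y_--y_+^\top x_-\le0.$$

If $p$ has coordinates $(\alpha,\beta,\zeta)$, then

$$p^\top q=R^{-1}(\alpha^2+\beta^2)-R[p].$$

The case $\alpha=\beta=0$ would make this positive. Hence $[p]>0$.

If $q$ has coordinates $(\alpha',\beta',\zeta')$, then

$$p^\top q=R(\alpha'^2+\beta'^2)+2R^3\alpha'\beta'+R^{-1}\|\zeta'\|^2.$$

Hence $\alpha'\beta'<0$, and so $[q]<0$.

Exchanging $x$ and $y$ if necessary, assume $p\in\operatorname{int}\mathcal K$. Then $x_+=y_++p\in\operatorname{int}\mathcal K$, which forces $x_-=0$. Thus $q=-y_-$ and $[q]\ge0$, a contradiction. So $G$ is injective. □

Theorems 3.3 and 4.1 prove (1.3). If $\Lambda$ denotes the maximum in (1.4), then Theorems 3.3, 4.1 and 4.2 place the supremum between $\Lambda-12$ and $\frac n{n-2}\Lambda+14$. Since $\Lambda\ge\frac2\pi\ln n$, this proves (1.4).

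**Remark 4.3.** The examples can be approximated by equations of the form (1.1). For $T\in\mathcal U_n$ and small $\varepsilon>0$, the matrix $T_\varepsilon=(T+\varepsilon I)(I+\varepsilon T)^{-1}$ is nonsingular. Passing to $T_\varepsilon$ multiplies $W$ by $t=(1-\varepsilon)/(1+\varepsilon)$. The map $tWx_+-x_-=G(tx_+-x_-)$ is still injective, so one may take $A=T_\varepsilon^{-1}$.

## 5. The limits of the Jacobian and diagonal dominance conditions

The proofs of [9, Theorems 4.1 and 4.4] proceed through nonsingularity of generalized Jacobians, and that of [9, Theorem 4.7] through a contraction. We now determine how far such arguments can go.

Let $\mathcal V$ consist of $I$, $-I$ and the matrices

$$V(w,s)=\begin{pmatrix}0&w^\top\\w&s(I-ww^\top)\end{pmatrix},\qquad\|w\|=1,\quad|s|\le1.$$

Differentiating (2.1), as in [3], shows that $\mathcal V$ is the closure of the set of Jacobians of $|\cdot|$. Thus the Clarke Jacobian of $|\cdot|$ at the origin is $\operatorname{conv}\mathcal V$, and it contains the Clarke Jacobian at every other point. This set is larger than the one listed for $x=0$ in [9, Lemma 2.1(a)]. By the mean value theorem [1, Proposition 2.6.5], for all $x,y$,

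$$|x|-|y|=V(x-y)\quad\text{for some }V\in\operatorname{conv}\mathcal V. \tag{5.1}$$

**Lemma 5.1.** *For $n\ge3$ and $u,v\in\mathbb R^n$, we have $\max_{V\in\mathcal V}v^\top Vu\ge\frac13\|u\|\|v\|$.*

*Proof.* Note that $\mathcal V=-\mathcal V$. By homogeneity, it suffices to assume $|v^\top Vu|\le1$ on $\mathcal V$ and prove $\|u\|\|v\|\le3$. We may also assume $u_2^\top v_2\ge0$.

Put $h=u_1v_2+v_1u_2$ and $\psi(w)=(u_2^\top v_2)\|w\|^2-(w^\top u_2)(w^\top v_2)$. Then $v^\top V(w,s)u=w^\top h+s\psi(w)$. The assumption gives

$$|u^\top v|\le1,\qquad|w^\top h|+|\psi(w)|\le1\quad\text{for }\|w\|=1. \tag{5.2}$$

In particular $\|h\|\le1$.

Choose a plane in $\mathbb R^{n-1}$ containing $u_2$ and $v_2$. On this plane $\psi$ has eigenvalues $\alpha$ and $-\beta$, where $\alpha+\beta=\|u_2\|\|v_2\|$ and $\alpha-\beta=u_2^\top v_2$. Thus $\alpha\ge\beta\ge0$. Expanding, we find

$$\begin{aligned}\|u\|^2\|v\|^2&=\big(u^\top v-2(\alpha-\beta)\big)^2+4\alpha\beta+\|h\|^2\\&\le(1+2\alpha-2\beta)^2+4\alpha\beta+\|h\|^2\\&\le(1+2\alpha)^2-4\beta+\|h\|^2.\end{aligned} \tag{5.3}$$

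If $\alpha\le1/2$, this is at most 5.

Suppose that $\alpha>1/2$. Let $h'$ and $h''$ be the coordinates of $h$ along the eigenvectors for $\alpha$ and $-\beta$. By (5.2),

$$|h'|\sqrt{1-t^2}+|h''|t+\alpha-(\alpha+\beta)t^2\le1\qquad(0\le t\le1).$$

Taking $t=0$ gives $|h'|\le1-\alpha$, so $\alpha\le1$. Taking $t=|h''|/(2\alpha+2\beta)$ gives

$$h''^2\le4(\alpha+\beta)(1-\alpha)\le4\alpha(1-\alpha)+4\beta.$$

Hence (5.3) is at most $2+6\alpha+\alpha^2\le9$. □

**Theorem 5.2.** *Let $n\ge3$. Each of the following conditions implies that $A$ is nonsingular and $\|A^{-1}B\|<3$.*

(a) *The matrix $A+BV$ is nonsingular for every $V\in\operatorname{conv}\mathcal V$.*

(b) *For some matrix $P$, the map $x\mapsto x-P(Ax+B|x|-b)$ is a strict contraction in some norm on $\mathbb R^n$.*

*The constant 3 is optimal for both conditions and every $n\ge3$, even when $B=-I$.*

*Proof.* Assume (b), with contraction factor $\theta<1$. The induced norm of $I-P(A+BV)$ is at most $\theta$ for every Jacobian $V$ of $|\cdot|$. By continuity and convexity, this holds on $\operatorname{conv}\mathcal V$. So (b) implies (a).

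Assume (a). Taking $V=0$ shows that $A$ is nonsingular. Suppose that $u=Tz$ satisfies $\|u\|\ge3\|z\|>0$. By Lemma 5.1 and separation, the compact convex set $\{Vu\mid V\in\operatorname{conv}\mathcal V\}$ contains the ball of radius $\|u\|/3$. Hence $Vu=z$ for some such $V$. Then $(A+BV)u=A(u-Tz)=0$, a contradiction.

For optimality, take $u=(\sqrt2,1,0,\dots,0)^\top$ and $v=(\sqrt2,-1,0,\dots,0)^\top$. By Lemma 5.1,

$$\|x\|_*=\max_{V\in\mathcal V}|v^\top Vx|$$

is a norm. We have $v^\top u=1$ and $v^\top V(w,s)u=s(w_1^2-1)$, so $\|u\|_*=1$. Thus $\|tuv^\top Vx\|_*\le t\|x\|_*$ for $0<t<1$ and $V\in\operatorname{conv}\mathcal V$.

For small $\varepsilon>0$, the matrix $T=tuv^\top+\varepsilon I$ is nonsingular, and $x\mapsto T(|x|+b)$ is a strict contraction in this norm by (5.1). This is (b) with $A=T^{-1}$, $B=-I$ and $P=T$. Since $\|uv^\top\|=3$, the norm $\|T\|$ can be arbitrarily close to 3. □

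The iteration of [9, Theorem 4.7] is the case $P=(\beta I+A)^{-1}$ of (b).

We turn to diagonal dominance. From here on, subscripts denote scalar coordinates. Put

$$\ell_n=\max_{0\le t\le1}\Big(1+t-t^2+t\sqrt{(n-2)(1-t^2)}\Big).$$

Taking $t=1/\sqrt2$ for the lower bound, and maximizing $t-t^2$ and $t\sqrt{1-t^2}$ separately for the upper bound, gives

$$1+\tfrac12\sqrt{n-2}\le\ell_n\le\tfrac54+\tfrac12\sqrt{n-2}.$$

In particular $\ell_n<\sqrt{n-1}$ for $n\ge7$.

**Theorem 5.3.** *Let $n\ge3$ and $d_1,\dots,d_n\ge0$. The following are equivalent.*

(a) *The SOCAVE (1.1) is uniquely solvable for every $A=[a_{ij}]$ such that $|a_{ii}|>d_i+\sum_{j\ne i}|a_{ij}|$ for all $i$.*

(b) *$d_1\ge\sqrt{n-1}$ and $d_i\ge\ell_n$ for $2\le i\le n$.*

*In particular, the least admissible common margin is $\sqrt{n-1}$ when $n\ge7$.*

*Proof.* Put $m_i=\max_{V\in\mathcal V}\sum_j|V_{ij}|$. The first row of $V(w,s)$ has absolute sum $\sum_j|w_j|$. For $i\ge2$ and $t=|w_{i-1}|$, row $i$ has absolute sum

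$$t+|s|\Big(1-t^2+t\sum_{j\ne i-1}|w_j|\Big).$$

The Cauchy–Schwarz inequality and its equality case give $m_1=\sqrt{n-1}$ and $m_i=\ell_n$ for $i\ge2$.

Assume (b), and let $A$ satisfy the inequalities in (a). Suppose that $Ax-|x|=Ay-|y|$ with $z=x-y\ne0$. By (5.1), $Az=Vz$ for some $V\in\operatorname{conv}\mathcal V$. At an index $i$ where $|z_i|$ is largest,

$$|(Az)_i|>d_i|z_i|\ge m_i|z_i|\ge|(Vz)_i|,$$

a contradiction. The map $x\mapsto Ax-|x|$ is thus injective, and hence bijective.

Conversely, suppose that $d_i<m_i$ for some $i$. Choose a point $x$ at which $|\cdot|$ has a Jacobian $V$ whose $i$th absolute row sum exceeds $d_i$. Take a sign vector $z$ for that row, normalized by $z_i=1$, and shrink its other coordinates slightly. Then $|z_j|<1$ for $j\ne i$, and $|(Vz)_i|>d_i$. For small $\varepsilon>0$, the vector

$$g=\frac{|x+\varepsilon z|-|x|}{\varepsilon}$$

satisfies $|g_i|>d_i$.

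For $\lambda>0$, define $A$ by $a_{ii}=g_i$ and, for $j\ne i$, by $a_{jj}=\lambda$ and $a_{ji}=g_j-\lambda z_j$. All other entries are zero. Row $i$ has margin $|g_i|>d_i$. Row $j\ne i$ has margin at least $\lambda(1-|z_j|)-|g_j|$, which exceeds $d_j$ for large $\lambda$. Since $Az=g$, the points $x$ and $x+\varepsilon z$ solve (1.1) with the same right-hand side. So (a) fails. □

## 6. Concluding remarks

For a single second-order cone of dimension at least three, the singular value condition has a converse that fails in the componentwise case. Unique solvability keeps all singular values of $A^{-1}B$ but one below its spectral radius plus $\frac2\pi\ln n+O(1)$, and the coefficient $2/\pi$ is exact. The Clarke Jacobian and contraction tests stop much earlier, at norm 3.

Two gaps remain. The additive constants in (1.3) have not been optimized. For fixed $n$ and $r\to1$, our results place the coefficient of $1/(1-r)$ in the extremal norm only between $8$ and $8n/(n-2)$.
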